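# Periodic optimal control of a plug flow reactor model when the period differs from the residence time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an isothermal plug flow reactor with a reaction of order $n>1$. The inlet concentration and the flow-rate are $\tau$-periodic controls with positive lower and upper bounds, and their means are fixed strictly between these bounds. The mean outflow of the reactant is minimized. This problem has been solved when $\tau$ equals the mean residence time. We show that this period and its integer fractions are exactly the worst ones, and that no best period exists. For generic parameters and long periods, the optimal cost is $J_\infty+\sigma/\tau+O(\tau^{-2})$ with explicit constants, and every optimal feed is a single pulse. Under the same assumptions, every optimal flow-rate has total variation of order at least $\tau$ and, apart from countably many periods, is not bang-bang. In a regime with saturated flow, we determine the exceptional long periods and give exact optimal controls for them.

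**Novelty statement.**

- The two-input problem is analyzed without tying the period to the residence time.
- In the volume variable, the reciprocal of an optimal flow-rate is shown to solve a discrete Laplace equation wherever it is not at a bound.
- For generic parameters and long periods, strategies with one switching per input are proved not to be optimal.

## 1 Introduction

Periodic forcing can raise the mean conversion of a nonlinear reactor above its steady-state value [1, 10]. For stirred tanks, the corresponding isoperimetric problems lead to bang-bang controls, also when the flow-rate is modulated together with the feed [2]. For the plug flow reactor (PFR), periodic and steady operation were compared in [5, 7].

The closest work is that of Yevgenieva, Zuyev, Benner and Seidel-Morgenstern [11]. They proved that bang-bang feeds are optimal for a PFR with reaction order $n>1$. They also admitted a controlled flow-rate, provided that exactly one reactor volume is pumped per period, and found that one switching of each input suffices. Under this assumption, however, every portion of fluid has the same residence time, whatever the flow-rate does. It is natural to ask whether this period is a good choice, and what the optimal flow-rate looks like for other periods. The cost then becomes nonlocal and nonconvex, and we know of no earlier solution of this case.

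For $n>1$ and means strictly between the bounds, our contributions are as follows:

- the period used in [11] and its integer fractions are exactly the worst periods, there is no best period, and optimal flow-rates obey a discrete mean value property (Theorem 2.1);
- for generic parameters and long periods, the optimal cost is found up to $O(\tau^{-2})$ and the optimal feed is a single pulse, while the optimal flow-rate pulsates and is bang-bang for at most countably many periods (Theorem 3.1);
- in one of the three generic regimes, the exceptional long periods are identified and the problem is solved exactly for them (Theorem 3.2).

Several tools are borrowed. The volume variable is standard for processes with variable flow [9]. The limit $J_\infty$ is a quasi-steady value in the classical sense [1, 4]. The constant $\sigma$ is obtained in the manner of the interface energy of phase transition theory [8]. Equally spaced pulses with linearly varying weights are known to minimize a quadratic energy with a triangular kernel in optimal trading [3], and a related pattern appears here.

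Section 2 treats arbitrary periods, and Section 3 treats long periods. Section 4 revisits the numerical example of [11], and Section 5 lists open questions.

## 2 Plug flow reactor model with an arbitrary period

The concentration $C_A$ of the reactant satisfies

$$\frac{\partial C_A}{\partial t}+v(t)\frac{\partial C_A}{\partial x}=-kC_A^n,\qquad C_A(0,t)=C_{A_0}(t),\qquad (x,t)\in[0,L]\times\mathbb R. \tag{2.1}$$

Throughout, $n>1$, $k>0$, $0<C_{min}<\overline C<C_{max}$ and $0<v_{min}<\overline v<v_{max}$. As in [11], solutions are defined along characteristics. Fluid that enters with concentration $c$ and stays for a time $\theta>0$ leaves with concentration

$$F(c,\theta)=\big(c^{1-n}+k(n-1)\theta\big)^{-1/(n-1)}.$$

Differentiation gives $F_{cc}<0$ and $F_{\theta\theta}>0$.

**Definition 2.1.** An admissible control is a measurable $\tau$-periodic pair $(C_{A_0},v)$ with values in $[C_{min},C_{max}]\times[v_{min},v_{max}]$ such that

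$$\frac1\tau\int_0^\tau C_{A_0}v\,dt=\overline C\,\overline v,\qquad \frac1\tau\int_0^\tau v\,dt=\overline v. \tag{2.2}$$

**Problem 2.1.** Given $\tau>0$, minimize $J=\frac1\tau\int_0^\tau C_A(L,t)v(t)\,dt$ over all admissible controls. The optimal value is denoted by $J^*(\tau)$.

The case solved in [11, Section 3] is $\overline v\tau=L$.

We pass to the volume variable $y=\int_0^t v(s)\,ds$. It runs over the circle $\mathbb T=\mathbb R/P\mathbb Z$, where $P=\overline v\tau$. Put

$$a=\frac1{v_{max}},\qquad \omega=\frac1{v_{min}}-a,\qquad p=\frac{\overline C-C_{min}}{C_{max}-C_{min}},\qquad q=\frac{1/\overline v-a}{\omega},$$

so that $p,q\in(0,1)$. Write $C_{A_0}(t)=c(y)$ and $1/v(t)=a+\omega u(y)$. Thus $u=1$ is the slowest flow and $u=0$ is the fastest. Since $dt=(a+\omega u)\,dy$, admissible controls correspond bijectively to pairs $(c,u)$ on $\mathbb T$ such that $c\in[C_{min},C_{max}]$ has mean $\overline C$ and $u\in[0,1]$ has mean $q$.

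Fluid entering at $y$ leaves at $y+L$. Its residence time is therefore $aL+\omega h(y)$, where

$$h(y)=\int_y^{y+L}u(x)\,dx,\qquad h'(y)=u(y+L)-u(y). \tag{2.3}$$

The function $h$ is 1-Lipschitz, takes values in $[0,L]$ and has mean $qL$. The cost is $J=\frac1\tau\int_{\mathbb T}F(c,aL+\omega h)\,dy$.

Set $f_+(s)=F(C_{max},aL+\omega s)$ and $f_-(s)=F(C_{min},aL+\omega s)$. Then

$$f_+''>0,\qquad f_-(s)=f_+(s+\delta),\qquad \delta=\frac{C_{min}^{1-n}-C_{max}^{1-n}}{k(n-1)\omega}. \tag{2.4}$$

In particular, $f_+'-f_-'<0$. Finally, define

$$\ell=\min\Big\{\delta,\ \frac{qL}{p},\ \frac{(1-q)L}{1-p}\Big\},\qquad h_+=qL+(1-p)\ell,\qquad h_-=qL-p\ell, \tag{2.5}$$

$$J_0=\overline v\,\big[pf_+(qL)+(1-p)f_-(qL)\big],\qquad J_\infty=\overline v\,\big[pf_+(h_+)+(1-p)f_-(h_-)\big].$$

Note that $0\le h_-<h_+\le L$ and $h_+-h_-=\ell$. The number $J_0$ is the optimal cost at constant flow-rate [11, Theorem 2.1]. Below, statements about controls hold up to null sets, and $|\cdot|$ denotes the Lebesgue measure of a set.

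**Theorem 2.1.** *Let $\tau>0$.*

1. *Problem 2.1 has a solution, and every optimal feed takes only the values $C_{min}$ and $C_{max}$.*
2. *We have $J_\infty<J^*(\tau)\le J_0$, and $J^*(\tau)=J_0$ if and only if $L/P$ is an integer. Moreover, $J^*(\tau)\to J_\infty$ as $\tau\to\infty$.*
3. *For every optimal control there are disjoint open sets $B_0,B_1\subset\mathbb T$ such that $u=0$ on $B_0$, $u=1$ on $B_1$, and*
$$u(y)=\tfrac12\big(u(y-L)+u(y+L)\big)\quad\text{for }y\notin B_0\cup B_1. \tag{2.6}$$
*If $L/P$ is irrational, then $u$ takes finitely many values, all of them rational.*

The proof uses three lemmas. We will apply the bathtub principle [6, Theorem 1.14] in the following form. Among functions $0\le\varphi\le1$ with a prescribed integral, the minimizers of $\int\varphi g$ are those that equal $1$ on $\{g<z\}$ and $0$ on $\{g>z\}$ for a suitable level $z$. One of them is an indicator function.

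**Lemma 2.2.** *An optimal control exists. For each optimal control there is a partition $\mathbb T=A^+\cup A^-$, with $|A^+|=pP$, such that $c=C_{max}$ on $A^+$ and $c=C_{min}$ on $A^-$. Moreover, for some $z$,*
$$\{h>z\}\subset A^+\subset\{h\ge z\}. \tag{2.7}$$

*Proof.* Let $\chi=(c-C_{min})/(C_{max}-C_{min})$. Strict concavity gives

$$\tau J\ge\int_{\mathbb T}\big[\chi f_+(h)+(1-\chi)f_-(h)\big]dy,$$

with equality exactly when $\chi$ is an indicator. The admissible pairs $(\chi,u)$ form a weak-$*$ sequentially compact set, and weak-$*$ convergence of $u$ implies uniform convergence of $h$. Hence the right-hand side attains its minimum. By the bathtub principle, it does so with an indicator $\chi$. The two sides therefore have the same minimum, and every minimizer of $J$ gives equality. Since $f_+-f_-$ is strictly decreasing, the bathtub principle also yields (2.7). ∎

From now on we consider only two-valued feeds. Under an integral, the subscript $\pm$ means $+$ on $A^+$ and $-$ on $A^-$. Thus $\tau J=\int_{\mathbb T}f_\pm(h)\,dy$.

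**Lemma 2.3.** *For each optimal control there is $\mu\in\mathbb R$ with the following properties. Put*
$$S(y)=-\int_{y-L}^y\big(f_\pm'(h)+\mu\big)dx,\qquad B_0=\{S<0\},\quad B_1=\{S>0\}.$$
*Then $u=0$ on $B_0$, $u=1$ on $B_1$, and (2.6) holds. If $A^+$ is an arc $(\alpha,\beta)$, then each component of $B_1$ contains $\alpha+L$ or $\beta$, and each component of $B_0$ contains $\alpha$ or $\beta+L$.*

*Proof.* Fix $A^+$. By Fubini's theorem, the derivative of $\tau J$ in an admissible direction $\tilde u-u$ is

$$\int_{\mathbb T}(\tilde u-u)(y)\int_{y-L}^yf_\pm'(h)\,dx\,dy.$$

It is nonnegative, so the bathtub principle provides $\mu$ and the stated values of $u$.

Put $\xi=h+\delta\mathbf 1_{A^-}$. By (2.4),

$$S'(y)=f_+'(\xi(y-L))-f_+'(\xi(y)).$$

A Lipschitz function has zero derivative almost everywhere on each of its level sets. Hence $\xi(y)=\xi(y-L)$ almost everywhere on $\{S=0\}$. The Lipschitz function $h(y)-h(y-L)$ thus takes only the values $0,\pm\delta$ there. Its derivative $u(y+L)-2u(y)+u(y-L)$ must then vanish almost everywhere on $\{S=0\}$, which is (2.6).

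Let $A^+=(\alpha,\beta)$, and let $I$ be a component of $B_1$. It is a proper arc because $q<1$. For $y\in I$, formula (2.3) gives $h'(y)\le0\le h'(y-L)$. Suppose that $I$ contains neither $\beta$ nor $\alpha+L$. Then $\xi(y)$ is nonincreasing and $\xi(y-L)$ is nondecreasing on $I$, so $S$ is convex on $I$. This is impossible, since $S$ is positive on $I$ and vanishes at both ends. The argument for $B_0$ is the same with reversed signs. ∎

**Definition 2.2.** A triple $(t_-,t_+,\mu)$ with $0\le t_-<t_+\le L$ is *supporting* if $t_\pm$ minimizes $f_\pm(s)+\mu s$ on $[0,L]$. For such a triple, put

$$W_\pm(s)=f_\pm(s)-f_\pm(t_\pm)+\mu(s-t_\pm),\qquad W=\min\{W_+,W_-\},\qquad \sigma=2\int_{t_-}^{t_+}W(s)\,ds.$$

By (2.4), $W_\pm(s)\ge\gamma(s-t_\pm)^2$ on $[0,L]$ for some $\gamma>0$, so $\sigma>0$. The function $W_+-W_-$ is strictly decreasing and has a single zero $\eta\in(t_-,t_+)$.

The *basic triple* is $(h_-,h_+,\lambda)$, where $\lambda=-f_+'(h_+)$ if $h_+<L$, and $\lambda=-f_-'(h_-)$ if $h_+=L$. Let us check that it is supporting. Since $\ell\le\delta$, we have $f_-'(h_-)\ge f_+'(h_+)$. If this inequality is strict, then $\ell<\delta$, so $h_-=0$ or $h_+=L$. In every case, the first-order conditions for a minimum on $[0,L]$ hold at $h_+$ and at $h_-$.

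**Lemma 2.4.** *For a supporting triple, let $E=\int_{\mathbb T}W_\pm(h)\,dy$. Then $\tau J-E$ is the same for all admissible controls with two-valued feed. For the basic triple it equals $\tau J_\infty$. If $\min\{p,1-p\}P\ge2(t_+-t_-)$, then $E\ge\sigma$.*

*Proof.* The constraints give

$$\tau J-E=P\big[pf_+(t_+)+(1-p)f_-(t_-)+\mu\big(pt_++(1-p)t_--qL\big)\big].$$

This proves the first two assertions.

Let $h^*$ be the decreasing rearrangement of $h$ on $[0,P]$. On a circle, $h$ crosses each interval of its range at least twice, so $h^*$ is $\frac12$-Lipschitz. Since $W_+-W_-$ decreases,

$$E\ge\int_0^{pP}W_+(h^*)\,dx+\int_{pP}^PW_-(h^*)\,dx.$$

Let $\zeta$ be the point of $[t_-,t_+]$ nearest to $h^*(pP)$. If $\zeta<t_+$, then $h^*(pP-x)\le\zeta+x/2\le t_+$ for $0\le x\le2(t_+-\zeta)$. As $W_+$ decreases on $[0,t_+]$, the first integral is at least $2\int_\zeta^{t_+}W_+$. This bound is trivial if $\zeta=t_+$. Likewise, the second integral is at least $2\int_{t_-}^\zeta W_-$. The sum is at least $\sigma$. ∎

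*Proof of Theorem 2.1.* Assertion 1 is contained in Lemma 2.2.

The choice $u\equiv q$ gives $J^*\le J_0$. If $L/P$ is an integer, then $h\equiv qL$ for every $u$, and $J^*=J_0$. Otherwise, take $A^+=(-pP/2,pP/2)$ and $u=q+\varepsilon\cos\frac{2\pi(y-L/2)}P$. Then

$$h=qL+\varepsilon\frac P\pi\sin\frac{\pi L}P\cos\frac{2\pi y}P,\qquad 
\frac{d(\tau J)}{d\varepsilon}\Big|_{\varepsilon=0}=(f_+'-f_-')(qL)\,\frac{P^2}{\pi^2}\sin\frac{\pi L}P\,\sin\pi p\ne0.$$

Hence $J^*<J_0$.

For the basic triple, $E=0$ would force the continuous function $h$ to take exactly two values. Since the minimum is attained, $J^*>J_\infty$. Now let $A^+$ be an arc and let $u=h_\pm/L$ on $A^\pm$. This control is admissible, and $h=h_\pm$ on $A^\pm$ outside a set of measure at most $2L$. Thus $E=O(1)$, and $J^*\to J_\infty$.

The first part of assertion 3 follows from Lemma 2.3. Let $L/P$ be irrational and $B=B_0\cup B_1$. If $B$ were empty, the bounded sequences $i\mapsto u(y+iL)$ would be affine, hence constant. Then $h$ would be constant and $J^*=J_0$, contrary to assertion 2.

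So $B$ is a nonempty open set. Forward and backward orbits of the rotation by $L$ are dense. By compactness, the least integers $i,j\ge1$ with $y-iL\in B$ and $y+jL\in B$ are bounded uniformly in $y$. For $y\notin B$, equation (2.6) gives

$$u(y)=\frac{j\,u(y-iL)+i\,u(y+jL)}{i+j}. \tag{2.8}$$

Both values of $u$ on the right are $0$ or $1$, which completes the proof. ∎

**Remark 2.1.** Formula (2.8) is the gambler's ruin formula. It says that $u(y)$ is the probability that a symmetric random walk with steps $\pm L$, started at $y$, reaches $B_1$ before $B_0$. The kinetics enters only through the location of these two sets.

## 3 Plug flow reactor model with a long period

In Theorem 3.1 we use the following generic assumption:

$$\text{the minimum in (2.5) is attained by exactly one of the three terms.} \tag{3.1}$$

It leaves three regimes:

- **(I)** $\ell=\delta$ and $0<h_-<h_+<L$;
- **(II)** $\ell<\delta$ and $0=h_-<h_+<L$;
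- **(III)** $\ell<\delta$ and $0<h_-<h_+=L$.

In regime (I), the limiting residence times equalize the outlet concentrations of the rich and the lean feed. In the other regimes, a bound on the flow-rate prevents this. Unless stated otherwise, $W_\pm$, $W$, $\eta$, $\sigma$ and $E$ refer to the basic triple.

**Theorem 3.1.** *Assume (3.1). There are $\tau_0,K,\kappa>0$ and an at most countable set $\mathcal T$ such that the following holds for $\tau\ge\tau_0$.*

1. *The optimal cost satisfies*
$$J_\infty+\frac\sigma\tau\le J^*(\tau)\le J_\infty+\frac\sigma\tau+\frac K{\tau^2}.$$
*Some bang-bang control satisfies the upper bound.*
2. *For every optimal control, $A^+$ is a single arc, and each of the sets $B_0,B_1$ of Lemma 2.3 consists of at most two arcs.*
3. *Every optimal flow-rate has total variation at least $\kappa\tau$ over a period.*
4. *If $\tau\notin\mathcal T$, then no optimal flow-rate is bang-bang.*

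For $0<m<\min\{L,\delta\}$, the triple $(0,m,-f_+'(m))$ is supporting by (2.4). We write $\eta(m)$ for the corresponding zero of $W_+-W_-$.

**Theorem 3.2.**

1. *Let $j\in\mathbb N$, $0<m<\min\{L,\delta\}$ and $P=\overline v\tau$ satisfy*
$$qP=jm,\qquad pP=jL+m-2\eta(m), \tag{3.2}$$
*and let $\min\{p,1-p\}P\ge2m$. Then the following control is optimal:*
$$A^+=\big(\eta(m),\ jL+m-\eta(m)\big),\qquad u=\sum_{i=1}^j\mathbf 1_{(iL,\ iL+m)}. \tag{3.3}$$
2. *In regime (II), these conditions have exactly one solution with $m$ near $\ell$ for each large $j$. Its period is*
$$\tau_j=\frac{jL+\ell-2\eta(\ell)}{p\,\overline v}+O(1/j).$$
*For large $\tau$, a bang-bang optimal flow-rate exists if and only if $\tau$ is one of the $\tau_j$.*

The proofs concern the functional $\int f_\pm(h)$ and use only smoothness and the first two relations in (2.4). These properties survive if we interchange $A^+$ and $A^-$, replace $u$ by $1-u$, and replace $f_\pm(s)$ by $f_\mp(L-s)$. This substitution preserves $\sigma$ and turns (III) into (II). In the next four lemmas we may therefore assume (I) or (II), so that $h_+<L$ and $W_+'(h_+)=0$. All asymptotic estimates refer to $\tau\to\infty$ and are uniform over the controls considered.

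**Lemma 3.3.** *There is an admissible bang-bang control with $E\le\sigma+O(1/P)$.*

*Proof.* Let $N=\lfloor pP/L\rfloor$, $M=N+\lfloor(1-p)P/L\rfloor$ and $e=\eta-h_-$. Take $m$ close to $\ell$, so that $e<m<L-h_-$. On a circle of length $ML$, define

$$u_0=\sum_{i=1}^M\mathbf 1_{(iL-h_-,\ iL)}+\sum_{i=1}^N\mathbf 1_{(iL,\ iL+m)}.$$

The intervals are disjoint. The function $h_0$ associated with $u_0$ by (2.3) satisfies

$$h_0(0)=h_-,\qquad h_0'=\mathbf 1_{(0,m)}-\mathbf 1_{(NL,\,NL+m)}.$$

It exceeds $\eta$ exactly on the arc $A_0=(e,\ NL+m-e)$.

Let $\psi$ map $A^+=(0,pP)\subset\mathbb T$ and its complement increasingly and affinely onto $A_0$ and its complement. Then $\psi'=1+O(1/P)$. Put $u=u_0\circ\psi$. Uniformly in $m$,

$$\int_{\mathbb T}u\,dy=Mh_-+Nm+O(1)=qP+N(m-\ell)+O(1).$$

The integral is continuous in $m$, so some $m=\ell+O(1/P)$ makes the control admissible.

We have $h=h_0\circ\psi+O(1/P)$ uniformly. Hence the points within distance $3L$ of the ends of $A^+$ contribute $\sigma+O(1/P)$ to $E$. Elsewhere, $h=h_\pm+O(1/P)$ on $A^\pm$. If $W_\pm'(h_\pm)=0$, the integrand there is $O(P^{-2})$ and contributes $O(1/P)$. The only other case is the set $A^-$ in regime (II). There $h_-=0$, and $h$ vanishes at distance more than $3L$ from $A^+$, so the contribution is zero. ∎

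**Lemma 3.4.** *For every optimal control there is an arc $(y_1,y_2)$ such that*
$$|A^+\triangle(y_1,y_2)|=o(1),\qquad \max|h-H|=o(1).$$
*Here $H=\min\{h_+,\eta+d\}$ on this arc, $H=\max\{h_-,\eta-d\}$ outside it, and $d(y)=\operatorname{dist}(y,\{y_1,y_2\})$. The level in (2.7) satisfies $z=\eta+o(1)$.*

*Proof.* By Lemma 3.3, $E\le\sigma+o(1)$. Since $|A^\pm|\to\infty$, there are points $y_-<y_+<y_-+P$ with $h(y_\pm)=h_\pm+o(1)$. Let $\nu=1$ on $(y_-,y_+)$ and $\nu=-1$ on the complementary arc. Then $\int_{\mathbb T}\nu W(h)h'\,dy=\sigma+o(1)$. Consequently,

$$\Big(E-\int_{\mathbb T}W(h)\,dy\Big)+\int_{\mathbb T}W(h)(1-\nu h')\,dy=o(1), \tag{3.4}$$

and both terms are nonnegative.

Let $G$ be a primitive of $W$. It is strictly increasing, and $(G\circ h)'\ge-W(h)(1-h')$. By (3.4),

$$h(y')\ge h(y)-o(1)\qquad\text{for } y_-\le y\le y'\le y_+. \tag{3.5}$$

Choose $y_1\in(y_-,y_+)$ with $h(y_1)=\eta$, and fix a small $\varepsilon>0$. Consider the component of $\{h_-+\varepsilon<h<h_+-\varepsilon\}$ containing $y_1$. On it, $W(h)\ge\gamma\varepsilon^2$. By (3.4), the integral of $1-h'$ over this component is $o(1)$, so $h(y)=\eta+y-y_1+o(1)$ there. By (3.5), on the rest of $[y_-,y_+]$ the function $h$ is within $\varepsilon+o(1)$ of $h_-$ to the left and of $h_+$ to the right.

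The same argument on the complementary arc gives $y_2$. As $\varepsilon$ is arbitrary, $\max|h-H|=o(1)$.

The first term of (3.4) is the integral of $|W_+(h)-W_-(h)|$ over $A^+\triangle\{h>\eta\}$. For large $\tau$, this integrand is bounded away from zero on $\{|H-\eta|\ge\varepsilon\}$, and the remaining set has measure at most $4\varepsilon$. Thus $|A^+\triangle(y_1,y_2)|=o(1)$. Finally, $|\{H>\eta\pm\varepsilon\}|=pP\mp2\varepsilon+o(1)$, so (2.7) forces $z\to\eta$. ∎

**Lemma 3.5.** *For large $\tau$, every optimal control has $A^+=(\alpha,\beta)$, $B_0=I_1\cup I_4$ and $B_1=I_2\cup I_3$. Here $I_1,I_2,I_3,I_4$ are arcs containing neighborhoods of a fixed radius $\varepsilon_0\in(0,L)$ of the points $\alpha,\ \alpha+L,\ \beta,\ \beta+L$, respectively. Moreover:*

- *$|I_2|,|I_3|<L$, the set $B_0$ misses $[\alpha+L,\beta]$, and $S=0$ on $[\alpha+2L,\beta-L]$;*
- *in regime (I), $|I_1|,|I_4|<L$;*
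- *in regime (II), $I_1=I_4\supset[\beta+L,\alpha+P]$.*

*Proof.* Let $y$ be the midpoint of $(y_1,y_2)$. Since $0<h(y)<L$, the interval $[y,y+L]$ lies neither in $B_0$ nor in $B_1$. So $S$ has a zero in it, and Lemma 3.4 gives $\mu=-f_+'(h_+)+o(1)=\lambda+o(1)$. Hence, uniformly on $\mathbb T$,

$$S(y)=-\int_{y-L}^yW_\pm'(H)\,dx+o(1), \tag{3.6}$$

where now the sign $+$ is taken on $(y_1,y_2)$.

The integrand is nonpositive on $(y_1,y_2)$ and nonnegative outside. Integrating over the sloping parts of $H$ gives

$$S(y_1),\ S(y_2+L)\le-W(\eta)+o(1),\qquad S(y_1+L),\ S(y_2)\ge W(\eta)-o(1).$$

The Lipschitz constant of $S$ is bounded independently of $\tau$. These signs therefore persist on neighborhoods of fixed size. By (2.3), $h'=1$ near $y_1$ and $h'=-1$ near $y_2$. Together with Lemma 3.4, this shows that $h=z$ at exactly two points, $\alpha=y_1+o(1)$ and $\beta=y_2+o(1)$. Thus $A^+=(\alpha,\beta)$.

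By Lemma 2.3, the only components of $B_0$ and $B_1$ are those through the four listed points. Since $\alpha+L,\beta\in B_1$, no component of $B_0$ meets $[\alpha+L,\beta]$. We have $h<L$ everywhere, so the components of $B_1$ are shorter than $L$. This gives $S=0$ on $[\alpha+2L,\beta-L]$.

In regime (I), $h>0$ everywhere, so the components of $B_0$ are also shorter than $L$. In regime (II), $W_-'\ge W_-'(0)>0$, and (3.6) gives $S<0$ on $[y_2+L,y_1+P]$. This joins $I_4$ to $I_1$. ∎

**Lemma 3.6.** *Let $\tau$ be large, and suppose that an optimal $u$ takes only the values $0$ and $1$. In regime (I), at least one of the following holds:*
$$L/P\in\mathbb Q,\qquad \delta\in L\mathbb Z+P\mathbb Z,\qquad qP\in\delta\mathbb Z+P\mathbb Z. \tag{3.7}$$
*In regime (II), equations (3.2) hold for some $j\in\mathbb N$ and some $m=\ell+o(1)$.*

*Proof.* Where $S(y)=0$, equation (2.6) now forces $u(y-L)=u(y)=u(y+L)$. Thus $h'=1$ on $R_1=B_0\cap(B_1-L)$, $h'=-1$ on $R_2=B_1\cap(B_0-L)$, and $h'=0$ elsewhere.

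By Lemma 3.5, the sets $I_3-L$ and $I_2+L$ miss $B_0$. Therefore $R_1=I_1\cap(I_2-L)$ and $R_2=I_3\cap(I_4-L)$. These are intervals shorter than $L$ that contain $\alpha$ and $\beta$, respectively. By periodicity of $h$, they have the same length $m$. Write $R_i=(r_i,r_i+m)$. Then

$$u(y+L)-u(y)=\mathbf 1_{R_1}(y)-\mathbf 1_{R_2}(y), \tag{3.8}$$

and $m=\max h-\min h=\ell+o(1)$. The equality $S(\alpha+2L)=0$ gives $\mu=-f_+'(\max h)$.

*Regime (I).* Here also $S(\beta+2L)=0$, so $\mu=-f_-'(\min h)$. By (2.4), $m=\delta$. Suppose that the first two relations in (3.7) fail. Formula (2.8) and Lemma 3.5 show that $u$ is a step function with finitely many jumps.

Sum the jumps of both sides of (3.8) over the orbit $r_1+L\mathbb Z\subset\mathbb T$. The left sum telescopes to zero. The right-hand side jumps up at $r_1$, and it jumps down only at $r_1+\delta$ and $r_2$. The point $r_1+\delta$ is not on the orbit, so $r_2=r_1+jL$ in $\mathbb T$ for some $j\ne0$.

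Depending on the sign of $j$, one of the functions

$$\sum_{i=1}^j\mathbf 1_{R_1+iL},\qquad -\sum_{i=j+1}^0\mathbf 1_{R_1+iL}$$

also solves (3.8). Its difference from $u$ is integer-valued and invariant under an irrational rotation, so it is an integer constant. Integration gives $qP\in j\delta+P\mathbb Z$.

*Regime (II).* Here $\min h=0$, so $h(r_1)=0$ and $u=0$ on $(r_1,r_1+L)$. We work on the real line, with $r_1<r_2<r_1+P$. Iteration of (3.8) gives

$$u=\sum_{i\ge1}\big(\mathbf 1_{R_1+iL}-\mathbf 1_{R_2+iL}\big)\quad\text{on }(r_1,r_1+P).$$

By Lemma 3.5, $u=0$ on $(\beta+2L,\beta+3L)$. Since $0<m<L$, this requires $r_2=r_1+jL$ for some $j\in\mathbb N$. Hence $u=\sum_{i=1}^j\mathbf 1_{R_1+iL}$ and $qP=jm$.

The function $u$ jumps at $r_1+L$, so $S$ vanishes there. With $W_\pm$ formed from the triple $(0,m,-f_+'(m))$, this reads

$$0=S(r_1+L)=-\int_0^zW_-'(s)\,ds-\int_z^mW_+'(s)\,ds=W_+(z)-W_-(z).$$

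Thus $z=\eta(m)$, and $pP=|\{h>z\}|=jL+m-2\eta(m)$. ∎

*Proof of Theorem 3.2.* The hypotheses of assertion 1 give $jL+m=pP+2\eta(m)<P$. Hence (3.3) fits into one period, and it is admissible by (3.2). For this control,

$$h(0)=0,\qquad h'=\mathbf 1_{(0,m)}-\mathbf 1_{(jL,\,jL+m)},\qquad A^+=\{h>\eta(m)\}.$$

So $E=\sigma$ for the triple $(0,m,-f_+'(m))$. Lemmas 2.2 and 2.4 show that the control is optimal.

In regime (II) we have $\ell=qL/p$. Eliminating $P$ from (3.2) gives

$$\frac{pj}{q}\,(m-\ell)=m-2\eta(m).$$

Since $f_+'-f_-'<0$, the implicit function theorem shows that $\eta(m)$ is continuously differentiable near $\ell$. For large $j$, the equation therefore has exactly one root in a fixed neighborhood of $\ell$, and this root is $\ell+O(1/j)$. The remaining hypotheses of assertion 1 then hold, and (3.2) gives the formula for $\tau_j$. Lemma 3.6 excludes all other large periods. ∎

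*Proof of Theorem 3.1.* Assertion 1 follows from Lemmas 2.4 and 3.3, and assertion 2 from Lemma 3.5.

To prove assertion 3, let $N=\lfloor pP/L\rfloor-2$ and $x\in(\alpha+L,\alpha+L+\varepsilon_0)$. By Lemma 3.5, $u(x)=1$ and $S(x+iL)=0$ for $1\le i\le N-1$. By (2.6), the sequence $u(x+iL)$, $0\le i\le N$, is affine. It is also nonnegative, so

$$u(x+iL)\ge1-i/N.$$

Put $\kappa_0=(L-h_+)/(4L)$. By Lemma 3.4, the mean of $u$ over any interval of length $L$ is at most $1-2\kappa_0$. For $0\le i\le\kappa_0N$, the essential oscillation of $u$ on $(\alpha+(i+1)L,\ \alpha+(i+2)L)$ is therefore at least $\kappa_0$. So the variation of $u$ over a period is at least $\kappa_0^2N$. Since $v=1/(a+\omega u)$ and $y$ increases with $t$, assertion 3 follows.

In regime (I), each relation in (3.7) holds for only countably many $P$, because $0<\delta<L$ and $0<q<1$. In regime (II), Theorem 3.2 applies. This proves assertion 4. ∎

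**Remark 3.1.** Lemma 3.5 explains the pulsation in regimes (I) and (II). To change the residence time as quickly as possible, the pump runs fast when the rich front enters and slowly when it leaves. To keep the residence time nearly constant afterwards, the slow pulse must be repeated after each reactor volume. By (2.6), this pattern fades linearly into the one required by the next front. In regime (II), the two patterns match exactly at the periods $\tau_j$.

## 4 Case study

We take the data of [11], in SI units:

$$n=2,\quad k=10^{-3},\quad L=1,\quad (C_{min},\overline C,C_{max})=(0.5,\,1,\,1.5),\quad (v_{min},\overline v,v_{max})=(0.005,\,0.01,\,0.015).$$

Then $p=\frac12$, $q=\frac14$, $\delta=10$ and $\ell=\frac12$, so we are in regime (II). Moreover,

$$f_+(s)=\frac{15}{11+2s},\qquad f_-(s)=\frac{15}{31+2s},\qquad \eta\approx0.0441,\qquad \sigma\approx2.67\cdot10^{-3}.$$

Equations (3.2) become $P=4jm$ and $(2j-1)m=j-2\eta(m)$. The condition $P/2\ge2m$ holds for every $j\ge1$. Solving numerically gives $m\approx0.795$ for $j=1$ and $m\approx0.623$ for $j=2$. The rounded costs are as follows.

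| Operation | $\tau$, s | $10^3J$, $\mathrm{mol\,m^{-2}s^{-1}}$ | Improvement |
|---|---|---|---|
| Steady state | – | 9.091 | – |
| Optimum for the period of [11] | 100 | 8.903 | 2.07% |
| Optimum (3.3), $j=1$ | 318 | 8.684 | 4.48% |
| Optimum (3.3), $j=2$ | 498 | 8.676 | 4.56% |
| Infimum over all periods | $\to\infty$ | 8.669 | 4.64% |

A period of about three residence times more than doubles the improvement and already gives most of what is attainable.

The arXiv version of [11, Section 4.1] reports an improvement of 24.84% for a two-input control with $\tau=100$ s. This does not contradict the table. That control supplies the reactant at the mean rate $0.0075$ instead of $\overline C\,\overline v=0.01$, so it does not satisfy (2.2). At equal supply and this period, modulating the flow-rate adds nothing to the 2.07% obtained from the feed alone.

## 5 Conclusion and future work

For $n>1$ and fixed interior means, modulating the flow-rate improves the best periodic operation of a PFR exactly when the mean residence time is not an integer multiple of the period. For generic parameters and long periods, the optimal feed is a single pulse, whereas the optimal flow-rate pulsates and takes intermediate values for all but countably many periods.

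We have not proved that a single pulse of feed is optimal for every period. The parameter values excluded by (3.1) also remain open for Theorem 3.1. A further task is to determine the endpoints of the arcs in Lemma 3.5 for general long periods. For irrational $L/P$, formula (2.8) would then give the optimal flow-rate explicitly.
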